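# Treewidth and the Cost of Combining State Representations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning in an environment made of $m$ objects, each with $N$ candidate state representations (maps from histories to states). Under one unknown choice of a candidate per object, the objects evolve independently given the action, and observed local rewards couple them along the edges of a known graph $G$. Nothing is assumed about the other candidates. General selection algorithms treat this as a choice among $N^m$ models. We show that the cost is governed by the treewidth $w$ of $G$.

Fix a graph with $w\ge2$ and allow at most $N$ actions. For fixed accuracy, number of states and bias span, $\widetilde O(N^{w+1})$ steps suffice to make the average regret small. Conversely, for every such graph these parameters can be fixed so that every learner needs $N^{\Omega(w/\log w)}$ steps. The exponent is exactly $w+1$ if $G$ is chordal or $w\le3$. The lower bounds are information-theoretic. Our algorithm is not computationally efficient, and its regret bound grows faster than $\sqrt T$.

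## 1 Introduction

In feature reinforcement learning [1, 2], an agent is given a set $\Phi$ of maps from histories to states. One of them induces a Markov decision process (MDP), and the others are arbitrary. The UCB-MS algorithm of Ortner et al. [3] has regret $\widetilde O(\sqrt{|\Phi|T})$ in this setting. Its authors ask for the right dependence on $\Phi$ and suggest exploiting the structure of the model set. Some structure is needed, since for general sets of abstractions the sample complexity can be nearly linear in $|\Phi|$ [4].

A common source of large model sets is combination. A scene contains $m$ objects, there are $N$ plausible ways to track each of them, and a state representation consists of one tracker per object. Each local reward involves only one or two objects, so each local selection problem is small. The optimal policy, however, depends on all objects at once. With $S$ states per object, UCB-MS faces $N^m$ models of $S^m$ states each. Hutter [5] proposed learning such factored representations, but gave no regret guarantee.

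Polynomial bounds are known for structure learning and feature selection in factored MDPs [7, 8, 9, 10]. They assume that *all* observed variables are conditionally independent given the previous state and action. Competing representations violate this, because they are computed from the same observations. We keep the premise of [2, 3] that wrong models are arbitrary, and ask when representations that are easy to select separately are also easy to combine.

We answer this for independent objects that are coupled by rewards along a graph $G$, a structure familiar from multi-agent planning [6]. Let $e(G)$ be the exponent of $N$ in the number of steps needed for small average regret, when there are at most $N$ actions and all other parameters are fixed (Definition 1). We prove that every graph of treewidth $w\ge2$ satisfies

$$c\,\frac{w}{\log w}\;\le\;e(G)\;\le\;w+1,$$

where $c>0$ is an absolute constant. The upper bound is attained by chordal graphs and whenever $w\le3$. Thus a class of graphs has bounded exponent if and only if it has bounded treewidth. A cycle of any length has exponent $3$. The exponents of grids are unbounded, although every object has at most four neighbours. The complete graph on $m\ge3$ vertices has exponent $m$, so there the learner can do no better than the order $|\Phi|$.

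This parallels the theory of binary constraint satisfaction. Instances with domain size $N$ can be solved in time roughly $N^{w+1}$ [11]. Under complexity-theoretic hypotheses, bounded treewidth is necessary for tractability [12] and the exponent cannot be $o(w/\log w)$ [13]. Our bounds concern interaction with the environment rather than running time, and they need no unproved hypothesis.

**Overview.** Section 2 defines the setting. Section 3 introduces the estimates and bisimulation distances that we use. Section 4 presents the algorithm TREE-MS and its regret bound, which also covers some coupled dynamics. Section 5 proves the lower bounds, and Section 6 draws the consequences for $e(G)$.

## 2 Setting

At step $t$ the learner has seen a history $h_t$ and chooses an action $a_t$ from a set of $A$ actions. It then receives a reward $r_t\in[0,1]$ and a new observation. There are no resets. A *model* is a map from histories to a finite set of states.

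### 2.1 Models and networks

Let $V$ be a set of $m$ objects. Each $v\in V$ has models $\phi_{v,1},\dots,\phi_{v,N}$ with at most $S$ states each. An *assignment* on $U\subseteq V$ is a vector $\theta\in[N]^U$. It reports the state $s_t^\theta:=(\phi_{v,\theta(v)}(h_t))_{v\in U}$. Square brackets denote restriction to a set of objects.

The reward is a sum of $\ell$ components $r_{t,e}\in[0,1/\ell]$. Each component is observed, as is usual for factored MDPs [10]. Objects and reward components are called *factors*. Every factor $j$ has a known *scope* $\mathrm{sc}(j)\subseteq V$ of size at most $k$, and $v\in\mathrm{sc}(v)$ for objects $v$.

We assume that there is an unknown $\theta^\circ\in[N]^V$ whose state $s_t^\circ$ satisfies

$$
P(s^\circ_{t+1}=s'\mid h_t,a_t)=\prod_{v\in V}p_v\big(s'[v]\,\big|\,s_t^\circ[\mathrm{sc}(v)],a_t\big),\qquad
\mathbb E[r_{t,e}\mid h_t,a_t]=r_e\big(s^\circ_t[\mathrm{sc}(e)],a_t\big) \tag{1}
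$$

for unknown $p_v$ and $r_e$. We assume that the resulting MDP is weakly communicating. Write $r$ for its mean reward, $p$ for its kernel and $\rho^*$ for its optimal average reward. The learner knows a bound $H$ on the bias span. That is, some function $u$ with values in $[0,H]$ satisfies

$$\rho^*+u(s)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'|s,a)u(s')\Big\}. \tag{2}$$

In a communicating MDP the diameter is such a bound [18].

A *network on a graph $G$* with vertex set $V$ is the special case in which $\mathrm{sc}(v)=\{v\}$ for all objects, and the reward scopes are distinct vertices or edges of $G$.

### 2.2 Tree decompositions

A *tree decomposition* is a rooted tree whose nodes $b$ carry *bags* $X_b\subseteq V$. Every scope must lie in some bag, and the nodes whose bags contain a given object must form a connected subtree. The *width* is $\max_b|X_b|-1$. We write $|b|$ for the distance of $b$ from the root and call $\max_b|b|$ the *depth*.

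The decomposition is *closed* if $v\in X_b$ implies $\mathrm{sc}(v)\subseteq X_b$. For a network on $G$, every tree decomposition of $G$ is closed. The least width of a tree decomposition of $G$ is its *treewidth*.

Let $V_b$ be the union of the bags in the subtree of $b$. Let $Y_b$ be the intersection of $X_b$ with the bag of its parent, with $Y_{\rm root}:=\emptyset$. For the children $c$ of $b$ we have $V_c\cap X_b=Y_c$, and the sets $V_c\setminus X_b$ are disjoint. In a closed decomposition, $V_b$ and $Y_b$ also contain the scopes of their objects.

### 2.3 Problem setting

The *regret* after $T$ steps is $T\rho^*-\sum_{t=1}^Tr_t$. We measure the cost of selection as follows.

**Definition 1.** *The* selection exponent *$e(G)$ is the infimum of all $x>0$ with the following property. For all $S$, $H$ and $\varepsilon>0$, and all sufficiently large $N$, some algorithm has expected regret at most $\varepsilon T$ at time $T=\lceil N^x\rceil$ in every network on $G$ that has $N$ models per object, at most $S$ states per model, at most $N$ actions, and bias span at most $H$.*

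## 3 Bisimulation Preliminaries

Fix a closed decomposition of width $w$ and depth $d$, a horizon $T$, and $\varepsilon,\delta\in(0,1)$. Let $J$ be the number of factors plus the number of nodes. Put

$$
\lambda:=\frac{4(H+1)}{\varepsilon},\quad \gamma:=1-\frac1\lambda,\quad \Lambda:=8J\lambda,\quad \eta:=\Lambda^{-d-2},\quad L:=\log\frac{3JS^kAT}{\delta},
$$

and $n_*:=\lceil\Lambda^{2d+10}(S+L)\rceil$.

**Estimates.** We treat unknown parameters as R-max does [16]. A *cell* consists of a factor, an assignment $\theta$ on its scope, a state $s$ for that assignment, and an action $a$. The cell is *visited* at step $t$ if $s_t^\theta=s$ and $a_t=a$. A visit yields the sample $\phi_{v,\theta(v)}(h_{t+1})$ if the factor is an object $v$, and the sample $r_{t,e}$ if it is a reward component $e$.

After $n_*$ visits a cell is *known*. Its estimate is then frozen at the empirical distribution or mean of these samples. For unknown cells we use the uniform distribution or the mean $0$.

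Attach each factor to one node whose bag contains its scope. Let $F_b$ be the set of factors attached within the subtree of $b$. For each node $b$ we define an MDP $\widehat M_b$.

- Its states, called *points*, are all pairs $z=(\theta,s)$ of an assignment on $V_b$ and a state for it.
- Its kernel $\hat p_b$ keeps $\theta$ fixed and moves the objects independently, according to the estimates of their cells.
- Its reward $\hat r_b(z,a)$ is the sum of the estimated reward components in $F_b$, plus a bonus of $H+1$ for each factor in $F_b$ whose cell at $(z,a)$ is unknown.

We have $0\le\hat r_b\le J(H+1)$. Hence discounted values lie in $[0,B]$, where $B:=J(H+1)\lambda\le\Lambda^2-1$. We write $z_t^\theta:=(\theta,s_t^\theta)$.

**Distances.** Two points of $\widehat M_b$ are *comparable* if their assignments and their states agree on $Y_b$. This is an equivalence relation. Since $Y_b$ contains the scopes of its objects, comparable points $z,z'$ give each equivalence class the same probability under any action. We can therefore define, on comparable pairs,

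$$
\mathrm{dist}_b(z,z')=\max_a\Big\{|\hat r_b(z,a)-\hat r_b(z',a)|+\gamma\min\mathbb E\,\mathrm{dist}_b(Z,Z')\Big\}. \tag{3}
$$

The minimum is over couplings of $Z\sim\hat p_b(\cdot|z,a)$ and $Z'\sim\hat p_b(\cdot|z',a)$ under which $Z$ and $Z'$ are comparable. This is the bisimulation metric of [14], except that couplings must preserve the objects in $Y_b$.

The right-hand side of (3) is a $\gamma$-contraction, so there is a unique solution, and it has values in $[0,B]$. The minimum is an average over classes of Kantorovich distances between conditional laws. Iterating from zero thus shows that $\mathrm{dist}_b$ is a pseudometric on each class.

Call a function $f$ on points *Lipschitz* if $|f(z)-f(z')|\le\mathrm{dist}_b(z,z')$ for all comparable pairs. Write

$$q_{a,f}(z):=\hat r_b(z,a)+\gamma\sum_{z'}\hat p_b(z'|z,a)f(z').$$

Let $\widehat Q$ and $\widehat V$ be the optimal $\gamma$-discounted value functions of $\widehat M_{\rm root}$.

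**Lemma 2.**

*(a) If $f$ is Lipschitz, then so is $q_{a,f}$.*

*(b) For comparable $z,z'$ there are an action $a$ and a Lipschitz function $f$ with values in $[0,B]$ such that $|q_{a,f}(z)-q_{a,f}(z')|=\mathrm{dist}_b(z,z')$.*

*(c) $|\widehat Q(z,a)-\widehat Q(z',a)|\le\mathrm{dist}_{\rm root}(z,z')$ for all $z,z',a$.*

*Proof.* Part (a) follows by using the optimal coupling in (3).

For (b), take a maximizing action and name the points so that $\hat r_b(z,a)\ge\hat r_b(z',a)$. On each class of positive probability, Kantorovich duality gives a Lipschitz function whose conditional mean under $z$ exceeds that under $z'$ by the Kantorovich distance. Shift it to have minimum zero on the class, and put $f=0$ on all other classes.

Part (c) follows from (a) by value iteration, since a maximum of Lipschitz functions is Lipschitz. $\square$

Bisimulation metrics are known to be subadditive under parallel composition [15]. We need the following version for parts that overlap.

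**Lemma 3.** *If two points $z,z'$ of $\widehat M_b$ agree on the whole bag $X_b$, then*

$$\mathrm{dist}_b(z,z')\le\sum_{c\text{ child of }b}\mathrm{dist}_c\big(z[V_c],z'[V_c]\big).$$

*Proof.* Let $g(z,z')$ be the right-hand side and fix an action. The factors attached to $b$ contribute equally at $z$ and $z'$. So the reward difference at $b$ is at most the sum $R$ of the reward differences at the children.

Couple the next points as follows. First draw one common next state on $X_b$, which is possible because the bag is closed. Then, independently for each child $c$, draw both states on $V_c\setminus X_b$ from the optimal coupling for $c$, conditioned on the values drawn on $Y_c$. The kernels are product measures and the sets $V_c\setminus X_b$ are disjoint. Hence this is a coupling $(Z,Z')$ for $b$, it agrees on $X_b$, and its restriction to each $V_c$ is the optimal coupling for $c$.

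By (3) for the children, $R+\gamma\,\mathbb E g(Z,Z')\le g(z,z')$. For the action that attains the maximum at $b$, we also have $\mathrm{dist}_b(z,z')\le R+\gamma\,\mathbb E\,\mathrm{dist}_b(Z,Z')$. So the maximum of $\mathrm{dist}_b-g$ over pairs that agree on $X_b$ is at most $\gamma$ times itself. It is therefore nonpositive. $\square$

## 4 The TREE-MS Algorithm

Like UCB-MS, our algorithm discards hypotheses whose predictions fail. Like [8, 17], it acts so as to separate hypotheses that disagree. The difficulty is to decide what to blame. A wrong assignment may predict each small group of objects correctly and fail only through a correlation among many of them. Discarding one full assignment at a time could take $N^m$ eliminations.

TREE-MS instead keeps an *account* for each node $b$ and each assignment on its bag $X_b$. It runs a test at $b$ only when the disagreement at the children of $b$ is much smaller than the disagreement at $b$. By Lemma 3, all surviving extensions of a bag assignment then make almost the same predictions. A failed prediction can thus be charged to the bag assignment itself.

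An assignment $\theta$ on $V_b$ is *live* if no account $(c,\theta[X_c])$ with $c$ in the subtree of $b$ has been eliminated. Using the current estimates and live assignments, define

$$
\Psi_t:=\max\Big\{\Lambda^{|b|}\,\mathrm{dist}_b(z_t^\theta,z_t^{\theta'})\;:\;b\text{ a node},\ \theta,\theta'\text{ live on }V_b,\ \theta[Y_b]=\theta'[Y_b]\Big\}. \tag{4}
$$

An empty maximum is $0$. Let $\Psi_t^+$ be the same quantity evaluated at $h_{t+1}$, before the eliminations of step $t$.

---

**Algorithm 1** TREE-MS

**Input:** models, closed tree decomposition, $H,T,\varepsilon,\delta$.

**For** $t=1,\dots,T$, perform the first step that applies.

1. **Sampling step.** If some action would visit an unknown cell, play it and update the estimates.

2. **Test step.** If $\Psi_t>1/\Lambda$, take a maximizer $(b,\theta,\theta')$ in (4), and take $a,f$ from Lemma 2(b). Order $\theta,\theta'$ so that $q_{a,f}(z_t^\theta)\ge q_{a,f}(z_t^{\theta'})$.
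   - Play $a$. Let $\bar r_t$ be the sum of the observed reward components in $F_b$, and let $\sigma_t:=J\Lambda^{-|b|-1}(\Psi_t+\Psi_t^+)$.
   - Charge $\;q_{a,f}(z_t^\theta)-\bar r_t-\gamma f(z_{t+1}^\theta)-\sigma_t\;$ to the account $(b,\theta[X_b])$.
   - Charge $\;\bar r_t+\gamma f(z_{t+1}^{\theta'})-q_{a,f}(z_t^{\theta'})-\sigma_t\;$ to the account $(b,\theta'[X_b])$.
   - Eliminate any account whose $j$ charges so far sum to more than $j\eta+\Lambda^2\sqrt{jL}$.

3. **Greedy step.** Take any live $\theta$ on $V$ and play an action that maximizes $\widehat Q(z_t^\theta,\cdot)$. If there is no such $\theta$, play arbitrarily.

---

**Theorem 4.** *Assume (1) and (2), and let a closed tree decomposition of width $w$ and depth $d$ be given. With probability at least $1-\delta$, the regret of* TREE-MS *after $T$ steps is at most*

$$
\varepsilon T+\mathrm{const}\cdot\Big(\frac{32J(H+1)}{\varepsilon}\Big)^{3d+17}\big(N^{w+1}+N^kS^{k+1}A\big)\log\frac{3JS^kAT}{\delta},
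$$

*where the constant is absolute.*

Neither the number $N^m$ of combined models nor the number $S^m$ of their states appears in the bound. The exponents of $S$ and $A$ do not depend on the width. We have not optimized the constant $17$. With the other parameters fixed, tuning $\varepsilon$ gives regret $\widetilde O(T^{1-1/(3d+18)})$. Thus the gain over UCB-MS lies in how soon the average regret becomes small, and not in its eventual rate of decay.

### 4.1 Analysis (Proof of Theorem 4)

Estimates change only in sampling steps. In test and greedy steps, all cells that can currently be visited are known, so the current rewards $\hat r_b$ contain no bonus. We write $z_t^\circ$ for the point reported by $\theta^\circ$, restricted to $V_b$ where appropriate.

**Lemma 5.** *With probability at least $1-2\delta/3$, the following hold throughout the run.*

*(a) If all cells of $\theta^\circ$ at $(s,a)$ are known, then at every node $b$ the reward $\hat r_b$ and the kernel $\hat p_b$ (in total variation) are within $\eta/\Lambda^2$ of their true counterparts at $(s,a)$.*

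*(b) No account $(b,\theta^\circ[X_b])$ is eliminated.*

*Proof.* Let $\tau:=\eta/\Lambda^2$, so that $n_*\ge(J/\tau)^2(S+L)$. Apply the Azuma–Hoeffding inequality to the first $n_*$ visits of a cell of $\theta^\circ$, with a union bound over sets of next states in the case of an object. Except with probability $e^{-L}$, the estimate has total variation error at most $\tau/J$, or reward error at most $\tau/\ell$. There are at most $JS^kA$ such cells. Adding the errors over factors gives (a), with failure probability at most $\delta/3$.

For (b), we first note that the two accounts charged in a test step are different. Otherwise Lemma 3 would give $\Lambda^{-|b|}\Psi_t\le J\Lambda^{-|b|-1}\Psi_t$, which is false.

Put $W_t:=\bar r_t+\gamma f(z^\circ_{t+1})\in[0,\Lambda^2]$. Fix $b$ and consider the steps in which $(b,\theta^\circ[X_b])$ is charged. Define a martingale with increment $\mathbb E[W_t|h_t,a_t]-W_t$ when this is the first account, and with the opposite sign when it is the second. By Azuma–Hoeffding and a union bound over $b$ and $j\le T$, the first $j$ increments sum to at most $\Lambda^2\sqrt{jL}$ for all $b$ and $j$, except with probability $\delta/3$.

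Assume this event and (a). Suppose that $\theta^\circ$ is still live at a test step $t$ and that $\theta[X_b]=\theta^\circ[X_b]$. For each child $c$, the restrictions of $\theta$ and $\theta^\circ$ to $V_c$ are live and agree on $Y_c$. Lemma 3 and (4) give

$$
\mathrm{dist}_b(z_t^\theta,z_t^\circ)\le J\Lambda^{-|b|-1}\Psi_t,\qquad
\mathrm{dist}_b(z_{t+1}^\theta,z_{t+1}^\circ)\le J\Lambda^{-|b|-1}\Psi_t^+ .
$$

Both $f$ and $q_{a,f}$ are Lipschitz. So the charge is at most $q_{a,f}(z_t^\circ)-W_t$. Likewise, if $\theta'[X_b]=\theta^\circ[X_b]$, the charge is at most $W_t-q_{a,f}(z_t^\circ)$. By (a),

$$\big|q_{a,f}(z_t^\circ)-\mathbb E[W_t|h_t,a_t]\big|\le\tau(1+B)\le\eta .$$

Hence each charge exceeds the martingale increment by at most $\eta$. By induction on $t$, the elimination threshold is never exceeded. $\square$

Let $n_0$ and $n_1$ be the numbers of sampling and test steps, and let $P$ be the number of accounts. Each sampling step adds a sample to an unknown cell, so

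$$n_0\le J(NS)^kA\,n_*,\qquad P\le JN^{w+1}. \tag{5}$$

The next bound holds on every trajectory, whatever the wrong models report.

**Lemma 6.** $\;n_1\le\Lambda^{2d+8}PL+\Lambda^{d+4}(2P+n_0+1)$.

*Proof.* Consider a test step at node $b$. The assignments $\theta$ and $\theta'$ use the same models on $Y_b$, so $z_{t+1}^\theta$ and $z_{t+1}^{\theta'}$ are comparable. Hence $f(z_{t+1}^\theta)-f(z_{t+1}^{\theta'})\le\Lambda^{-|b|}\Psi_t^+$. Let $C_t$ be the sum of the two charges, multiplied by $\Lambda^{|b|}$. Since $2J/\Lambda=1/(4\lambda)$,

$$
C_t\;\ge\;\Psi_t-\gamma\Psi_t^+-\frac{\Psi_t+\Psi_t^+}{4\lambda}
\;=\;\frac{\Psi_t}{2\lambda}+\Big(1-\frac3{4\lambda}\Big)(\Psi_t-\Psi_t^+). \tag{6}
$$

The first term on the right is at least $4/\Lambda^2$.

Split the test steps into maximal runs of consecutive steps, also ending a run at every elimination. Inside a run $\Psi_t^+=\Psi_{t+1}$, so the differences $\Psi_t-\Psi_t^+$ telescope. If a run ends without an elimination and is followed by a greedy step, their sum is nonnegative, because $\Psi$ starts above $1/\Lambda$ and ends at most $1/\Lambda$. There are at most $P+n_0+1$ other runs, and each contributes at least $-\Lambda^{d+2}$. Therefore

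$$\sum_tC_t\ge\frac{4n_1}{\Lambda^2}-\Lambda^{d+2}(P+n_0+1).$$

On the other hand, a single charge is at most $\Lambda^2$. An account that is charged $j$ times thus ends with a total of at most $j\eta+\Lambda^2\sqrt{jL}+\Lambda^2$. There are $2n_1$ charges in all, so the Cauchy–Schwarz inequality gives

$$\sum_tC_t\le\Lambda^d\big(2n_1\eta+\Lambda^2\sqrt{2n_1PL}+\Lambda^2P\big).$$

Using $\Lambda^d\eta=\Lambda^{-2}$, we obtain

$$2n_1\le\Lambda^{d+4}\big(\sqrt{2n_1PL}+2P+n_0+1\big).$$

The claim follows from $\Lambda^{d+4}\sqrt{2n_1PL}\le n_1+\Lambda^{2d+8}PL$. $\square$

*Proof of Theorem 4.* Assume the conclusions of Lemma 5. We first show that at all times

$$\widehat V(\theta^\circ,s)\ge V_0(s):=\lambda(\rho^*-\eta)+u(s)-H. \tag{7}$$

By monotonicity of the Bellman operator, it suffices to check $q_{a,V_0}(\theta^\circ,s)\ge V_0(s)$ for the action $a$ that attains the maximum in (2). If all cells of $\theta^\circ$ at $(s,a)$ are known, then $u-H\le0$ and Lemma 5(a) give

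$$q_{a,V_0}(\theta^\circ,s)\ge\gamma\lambda(\rho^*-\eta)+\rho^*+u(s)-H-\eta=V_0(s).$$

Otherwise the bonus gives $q_{a,V_0}(\theta^\circ,s)\ge1+\gamma\lambda(\rho^*-\eta)\ge V_0(s)$. This proves (7).

In a greedy step $\Psi_t\le1/\Lambda$ and $\theta^\circ$ is live. Lemma 2(c) and Lemma 5(a) imply

$$
\widehat V(z_t^\circ)\le\widehat Q(z_t^\circ,a_t)+\frac2\Lambda\le\mathbb E\big[r_t+\gamma\widehat V(z^\circ_{t+1})\,\big|\,h_t,a_t\big]+\eta+\frac2\Lambda .
$$

By (7), $(1-\gamma)\widehat V(z_{t+1}^\circ)\ge\rho^*-\eta-H/\lambda$. Consequently

$$\rho^*-r_t\le\widehat V(z^\circ_{t+1})-\widehat V(z_t^\circ)+\zeta_t+2\eta+\frac2\Lambda+\frac H\lambda,$$

where $\zeta_t$ is a martingale difference whose range has length at most $\Lambda^2$. The last three terms sum to at most $\varepsilon/2$. Except with probability $\delta/3$, the sum of $\zeta_t$ over the greedy steps is at most

$$\Lambda^2\sqrt{TL}\le\varepsilon T/2+\Lambda^5L .$$

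The greedy steps form at most $n_0+n_1+1$ runs. On each run the value differences telescope to at most $B$. Every other step adds at most $1$ to the regret. The regret is therefore at most

$$\varepsilon T+\Lambda^5L+\Lambda^2(n_0+n_1+1).$$

By (5), $P\le\Lambda N^{w+1}$ and $n_0\le\mathrm{const}\cdot\Lambda^{2d+11}N^kS^{k+1}AL$. Inserting these bounds and Lemma 6 completes the proof. $\square$

## 5 Lower Bounds

Let $\nu(G)$ be the largest minimum degree of a minor of $G$.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $G$ have treewidth $w\ge2$, and put*

$$x_G:=\max\{\nu(G)+1,\;c\,w/\log w\}.$$

*There are $S$, $D$ and $\varepsilon>0$, depending only on $G$, such that for all sufficiently large $N$, every algorithm and every $T\le\varepsilon N^{x_G}$, the expected regret is at least $\varepsilon T$ in some network on $G$. This network has $N$ models per object, at most $S$ states per model, at most $N$ actions, and diameter at most $D$.*

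In the networks we construct, the learner enters a key, and the correct key biases the parity of a set of output bits. Whoever knows the true models can see which parts of the key are correct. We correlate the wrong models with the true ones so that, under any key, all but a bounded number of the hypotheses predict the next step exactly.

The parity gadget is of Tseitin type [20]. Prescribing a distribution by a truncated Fourier expansion is reminiscent of the lower bounds for such systems in [21].

### 5.1 Reduction to rigid codes

Let $\Gamma=(Q,E)$ be a graph with at least two edges and no isolated vertex. We call its vertices *parties* and its edges *links*. Each party is *hosted* by an object, in such a way that linked parties have hosts that are adjacent in $G$.

A *code* $Z$ is a finite set of labelings $x=(x_p)_{p\in Q}$. A set of parties is *determining* if any two distinct codewords differ on it.

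**Definition 8.** *The code $Z$ is* rigid *if the following holds for all distinct $x,x'\in Z$. Every connected component of the subgraph of $\Gamma$ induced by $\{p:x_p\ne x'_p\}$ forms, together with its neighbours in $\Gamma$, a determining set.*

**Lemma 9.** *There are $S,D,C$ and $\varepsilon>0$, depending only on $G$ and $\Gamma$, such that the following holds. Let $Z$ be rigid, and suppose that for each object the codewords have at most $N/C$ distinct restrictions to the parties it hosts. Then for every $T\le\varepsilon|Z|$, every algorithm has expected regret at least $\varepsilon T$ in some network on $G$ with the parameters stated in Theorem 7.*

*Proof.* Put $n:=4(|Q|+|E|)$ and $\xi:=2/n$. Choose $\psi_0,\psi_1:\mathbb Z_n\to\{0,1\}$ with $\psi_0(0)=\psi_1(0)=0$, such that $\psi_0$ has $n/2$ zeros and $\psi_1$ has $n/2+1$ zeros.

**The MDP $M_x$ of a codeword $x$.** The state of a party $p$ consists of a *match bit* $\mu_p$ and, for each link $e\ni p$, a *port*

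$$(\beta_{p,e},\alpha^0_{p,e},\alpha^1_{p,e})\in\{0,1\}\times\mathbb Z_n^2 .$$

The state of an object is the tuple of states of the parties it hosts. A link $e=\{p,p'\}$ has the output

$$
o_e=\begin{cases}\beta_{p,e}\oplus\beta_{p',e}\oplus\psi_1(\alpha^1_{p,e}+\alpha^1_{p',e})&\text{if }\mu_p=\mu_{p'}=1,\\[2pt]
\psi_0\big(\alpha^{\mu_{p'}}_{p,e}+\alpha^{\mu_p}_{p',e}\big)&\text{otherwise.}\end{cases} \tag{8}
$$

There is one reward component for each edge of $G$, and there are two kinds of actions.

- $\mathrm{set}(p,i)$, where $i$ is a label of $p$ in some codeword or the symbol $\bot$. This action pays nothing. It puts $\mu_p:=\mathbf 1\{i=x_p\}$ and sets all ports of all parties to zero.
- $\mathrm{play}(g)$, where $g\in\{0,1\}^E$ has even parity. Each link with $g_e=o_e$ pays $1/(\ell|E|)$ on the edge between its hosts. Then all parties redraw their ports independently. The $\alpha$'s are uniform. The bits $\beta_{p,\cdot}$ have density $1+\mu_p\xi\chi_p$, where $\chi_p:=(-1)^{\sum_e\beta_{p,e}}$.

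All densities are relative to the uniform distribution. The objects of $M_x$ evolve independently, and their numbers of states are bounded in terms of $\Gamma$. Any state can be reached by setting the match bits and then playing until the desired ports appear. So the diameter is also bounded in terms of $\Gamma$. With $C:=2|Q|+2^{|E|}$ there are at most $N$ actions.

For a link $e=\{p,p'\}$ put $\chi_e:=(-1)^{o_e+\beta_{p,e}+\beta_{p',e}}$. For $I\subseteq Q\cup E$ put $\chi_I:=\prod_{i\in I}\chi_i$, and let $\mathrm{supp}(I)$ consist of the parties in $I$ and the endpoints of the links in $I$. Distinct sets $I$ give distinct characters of $(\beta,o)$.

If $U$ is the set of parties with match bit $1$, then after a play $(\beta,o)$ has density

$$f_U:=\prod_{p\in U}(1+\xi\chi_p)\prod_{e\subseteq U}(1+\xi\chi_e)=\sum_{I:\ \mathrm{supp}(I)\subseteq U}\xi^{|I|}\chi_I. \tag{9}$$

Given $(\beta,o)$, the pair of $\alpha$'s that appears in (8) is uniform among the solutions of (8), independently for each link. All remaining $\alpha$'s are independent and uniform.

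The best guess earns $1/\ell$ if the outputs have even parity, and $(1-1/|E|)/\ell$ otherwise. Note that $\chi_{Q\cup E}=(-1)^{\sum_eo_e}$. Taking $U=Q$ in (9) therefore shows that

$$\rho^*\ge\rho_0+\Delta,\qquad\text{where}\quad\rho_0:=\frac1\ell\Big(1-\frac1{2|E|}\Big),\quad\Delta:=\frac{\xi^{|Q|+|E|}}{2\ell|E|}. \tag{10}$$

**Observations and models.** The *key* $y=(y_p)_{p\in Q}$ records the last value set for each party, and initially $y_p=\bot$. An observation consists of the key and two copies of every port, numbered $0$ and $1$.

An object has one model for each restriction of a codeword to its parties. We add duplicates to reach $N$ models. The model belonging to $x$ reports, for each hosted party $p$, the bit $\mu_p=\mathbf 1\{y_p=x_p\}$ and copy $\mu_p$ of the ports of $p$.

Let $U(x,y):=\{p:x_p=y_p\}$. We say that $y$ *exposes* $x$ if $U(x,y)$ is determining. At most one codeword agrees with $y$ on a given determining set. So a key exposes at most $2^{|Q|}$ codewords.

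**The environments.** A set action updates the key and zeroes both copies of all ports, so that all outputs are zero. After a play, the new ports are generated from a density $f$ as follows.

1. Draw the outputs $o$ and copy $1$ of the bits $\beta$ from $f$. Draw copy $0$ of the bits $\beta$ independently and uniformly.
2. For each link $e=\{p,p'\}$ and each $(\mu,\mu')\in\{0,1\}^2$, consider the pair formed by $\alpha_{p,e}^{\mu'}$ in copy $\mu$ and $\alpha_{p',e}^{\mu}$ in copy $\mu'$. Draw it independently and uniformly among the solutions of (8) for these copies and the match bits $(\mu,\mu')$.

Each $\alpha$ belongs to exactly one pair. All choices of models yield the same outputs, and the rewards are computed from these outputs.

For a key $y$, let $\mathcal I_y$ consist of the empty set and all $I$ such that $\mathrm{supp}(I)\subseteq U(x',y)$ for some codeword $x'$ not exposed by $y$. Put

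$$f^y:=\sum_{I\in\mathcal I_y}\xi^{|I|}\chi_I .$$

This function has mean $1$, and $|f^y-1|\le(1+\xi)^{|Q|+|E|}-1\le\sqrt{\mathrm e}-1<1$. So it is a density.

The reference environment $\mathcal E_0$ always uses $f^y$. The environment $\mathcal E_x$ uses $f_{U(x,y)}$ if $y$ exposes $x$, and $f^y$ otherwise. In all environments the initial ports are generated with $f=1$.

**In $\mathcal E_x$, the models of $x$ induce $M_x$.** Rewards and set actions are correct by construction. Consider a play under the key $y$, and write $U:=U(x,y)$.

On each link, the models of $x$ see both members of the pair that appears in (8). They see one member of each of two other pairs. Equation (8) constrains only the sum of a pair, so these two members are independent and uniform. It thus suffices to show that the reported bits $\beta$ and the outputs have density $f_U$. This is immediate if $y$ exposes $x$.

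Suppose that $y$ does not expose $x$. Outside $U$ the reported bits come from copy $0$. So we must show that averaging $f^y$ over the bits $\beta_{p,e}$ with $p\notin U$ gives $f_U$. Every term of (9) occurs in $f^y$, because $x$ is not exposed. It remains to show that all other terms average to zero.

Let $I\in\mathcal I_y$ satisfy $\mathrm{supp}(I)\not\subseteq U$, and let $x'$ be an unexposed codeword with $\mathrm{supp}(I)\subseteq U(x',y)$. Suppose for contradiction that $\chi_I$ involves no bit of a party outside $U$.

Take $p\in\mathrm{supp}(I)\setminus U$. Then $x'_p=y_p\ne x_p$. The bit $\beta_{p,e}$ occurs in $\chi_I$ with multiplicity $\mathbf 1\{p\in I\}+\mathbf 1\{e\in I\}$, and this must be even for every $e\ni p$. Since $p\in\mathrm{supp}(I)$, it follows that $I$ contains $p$ and all its links. So all neighbours of $p$ lie in $\mathrm{supp}(I)$. Any neighbour at which $x$ and $x'$ differ again lies in $\mathrm{supp}(I)\setminus U$.

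By induction, $\mathrm{supp}(I)$ contains the whole component of $p$ in the set where $x$ and $x'$ differ, together with its neighbours. By rigidity $\mathrm{supp}(I)$ is determining, so $y$ exposes $x'$. This is a contradiction. Hence $\mathcal E_x$ is a network on $G$ with true MDP $M_x$.

**Regret.** The set $Q$ is determining, so $Q\cup E\notin\mathcal I_y$. In $\mathcal E_0$ the parity $\pi_t$ of the outputs is therefore a fair bit at the start and after every play. After a set action it is zero. Moreover,

$$\ell\,r_t\le1-\frac{\pi_t}{|E|}-\Big(1-\frac1{|E|}\Big)\mathbf 1\{a_t\text{ is a set action}\}.$$

In expectation, a set action raises the next right-hand side by $1/(2|E|)$. It lowers the current one by $1-1/|E|\ge1/(2|E|)$. So the expected total reward in $\mathcal E_0$ is at most $T\rho_0$.

Within $T$ steps, the keys under which the learner plays expose at most $2^{|Q|}T$ codewords. Hence some $x$ is exposed in $\mathcal E_0$ with probability at most $2^{|Q|}T/|Z|$. The runs in $\mathcal E_0$ and $\mathcal E_x$ can be coupled to agree until this happens. By (10), the expected regret in $\mathcal E_x$ is at least $T(\Delta-2^{|Q|}T/|Z|)$. The lemma follows with $\varepsilon:=\Delta/2^{|Q|+1}$. $\square$

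### 5.2 Constructing rigid codes (Proof of Theorem 7)

By Lemma 9, it suffices to give rigid codes of size $\Omega(N^{\nu(G)+1})$ and $\Omega(N^{cw/\log w})$ on graphs $\Gamma$ that do not depend on $N$. The implied constants may depend on $G$.

**Codes from minors.** Since $w\ge2$, the graph $G$ has a cycle, and so $\nu:=\nu(G)\ge2$. Let $B_1,\dots,B_j$ be the connected branch sets of a minor of minimum degree $\nu$. Let $\Gamma$ be the subgraph of $G$ induced by their union, with each party hosted by itself.

Choose a prime $q\in[N/(2C),N/C]$. For large $N$ it exists and exceeds $j$. Each polynomial $F$ over $\mathbb F_q$ of degree at most $\nu$ defines a codeword, which labels all of $B_i$ by $F(i)$.

A component of the set on which two codewords differ contains a whole branch set. Together with its neighbours it therefore meets at least $\nu+1$ branch sets, and so it is determining. The code is rigid, each object sees at most $q$ labels, and $|Z|=q^{\nu+1}$.

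**Codes from flows.** For $w\le3$ the preceding code suffices if $c$ is small. For $w\ge4$ we use the following fact from [13, Section 3], which rests on the flow–cut theorem of [22].

> There is an absolute constant $c_0>0$ such that if $G$ has treewidth greater than $3j$, for an integer $j\ge1$, then there is a set $W$ of $2j+1$ vertices with the following property. One can simultaneously route a flow of value $c_0/(j\log(2j+1))$ between every two vertices of $W$, with total flow at most $1$ through each vertex of $G$.

Take $j:=\lfloor(w-1)/3\rfloor$ and $\kappa:=\log(2j+1)/(c_0j)$. Choose disjoint sets $W_1,W_2\subseteq W$ of size $j$. For a large multiple $K$ of $2j$, spread $K$ *row parties* evenly over $W_1$ and $K$ *column parties* evenly over $W_2$.

For each row $a$ and column $b$, independently draw a path $P_{ab}$ between their hosts from the normalized flow. The expected number of paths through a given vertex is at most $\kappa K^2$. By Hoeffding's inequality, it exceeds $2\kappa K^2$ with probability at most $\exp(-2\kappa^2K^2)$. We can thus fix $K$ and the paths so that no vertex lies on more than $2\kappa K^2$ of them.

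Obtain $\Gamma$ by joining row $a$ to column $b$ with a new path whose inner parties are hosted along $P_{ab}$. Let $q>K$ be prime. Each polynomial $F$ over $\mathbb F_q$ in two variables, of degree less than $K/2$ in each, defines a codeword:

- row $a$ has the label $(F(a,b))_{b\in[K]}$;
- column $b$ has the label $(F(a,b))_{a\in[K]}$;
- the inner parties of $P_{ab}$ have the label $F(a,b)$.

Consider a component of the set on which the codewords of $F\ne F'$ differ. It contains a party on some path $P_{ab}$ with $F(a,b)\ne F'(a,b)$. It then contains that whole path, including row $a$. The polynomial $(F-F')(a,\cdot)$ is nonzero and has degree less than $K/2$. So the component contains more than $K/2$ columns, and these determine the codeword. The code is therefore rigid.

The labels at an object are determined by the values $F(a,b)$ on the paths through it. Hence each object sees at most $q^{2\kappa K^2}$ restrictions. For large $N$, choose the prime $q$ within a factor $2$ below $(N/C)^{1/(2\kappa K^2)}$. Then

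$$|Z|=q^{K^2/4}=\Omega\big(N^{1/(8\kappa)}\big),$$

and $1/(8\kappa)\ge c\,w/\log w$ for an absolute constant $c>0$. $\square$

## 6 The Selection Exponent

**Theorem 10.** *Every graph $G$ of treewidth $w\ge2$ satisfies*

$$\max\{\nu(G)+1,\;c\,w/\log w\}\;\le\;e(G)\;\le\;w+1 .$$

*If in addition $G$ is chordal or $w\le3$, then $e(G)=w+1$. A class of graphs has bounded selection exponent if and only if it has bounded treewidth.*

*Proof.* The lower bound is Theorem 7, since the bias span is at most the diameter.

For the upper bound, apply Theorem 4 to a decomposition of width $w$, with $k=2$ and with both accuracy and failure probability equal to $\varepsilon/3$. Since $A\le N$, the expected regret is at most $2\varepsilon T/3+O\big((N^{w+1}+N^3)\log(NT)\big)$. This gives $e(G)\le\max\{w+1,3\}$ for every graph.

A chordal graph of treewidth $w$ contains the complete graph $K_{w+1}$. Graphs of treewidth $2$ and $3$ have $K_3$ and $K_4$, respectively, as a minor [23]. In these cases $\nu(G)\ge w$. The last claim follows from the two bounds. $\square$

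The dependence on treewidth is caused by selection. If the true models are given, then $N=1$, and Theorem 4 with a single bag is polynomial in $m,S,A,H$ and $1/\varepsilon$ for every graph.

Theorem 4 also gives bounds when the number of objects grows.

**Corollary 11.** *Consider a network on a graph with $m\ge2$ vertices and treewidth $w$. With a suitable decomposition and probability at least $1-\delta$, the regret of* TREE-MS *is at most*

$$\varepsilon T+\big(m(H+1)/\varepsilon\big)^{O(\log m)}\big(N^{3w+3}+N^2S^3A\big)\log(2SAT/\delta).$$

*If the graph has no edges, the regret is at most*

$$\varepsilon T+\big(m(H+1)/\varepsilon\big)^{O(1)}NS^2A\log(2SAT/\delta).$$

*Proof.* By [19], the graph has a binary tree decomposition of width at most $3w+2$ and depth $O(\log m)$. It has $m^{O(1)}$ nodes, and Theorem 4 gives the first bound. If there are no edges, use a root with an empty bag and one leaf for each object. Then $w=0$ and $d=k=1$. $\square$

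The second case describes objects that interact only through the action, as in restless bandits. It gives a bound that is polynomial in all parameters, for $N^m$ models with $S^m$ states each.

## 7 Discussion

When wrong representations are arbitrary, small scopes alone do not make a factored representation easy to select. The obstacle is correlation among the candidates within a single time step. For networks, it can be overcome at a cost polynomial in $N$, with a degree that is uniform over a class of graphs, exactly when the class has bounded treewidth.

Our bounds on $e(G)$ differ by a factor of order $\log w$ in general. This factor comes from the flow–cut gap, as it does in [13]. The lower bounds concern a fixed graph with $N\to\infty$. Their accuracy $\varepsilon$ is very small as a function of $G$, and the number of actions grows with $N$.

We do not know whether regret of order $\sqrt T$ can be obtained with a factor $N^{O(w)}$. We also do not know whether the dependence on the depth in Theorem 4 is necessary. Removing it would make the first bound of Corollary 11 polynomial for bounded treewidth. TREE-MS computes distances between exponentially many points, so its guarantee is purely statistical.

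Finally, Theorem 4 allows coupled dynamics only when the bags are closed. Whether ordinary treewidth governs selection for dynamic Bayesian networks with long chains of influence remains open, as does the case of an unknown graph.
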